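# Learning Stochastic Kronecker Graphs from One Unlabeled Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Kronecker graphs generate large networks from a small initiator matrix and a hidden word attached to each node. They are routinely fitted to a single unlabeled network, yet it has not been known when the initiator or the words can be recovered. We give sharp thresholds for both tasks. The initiator can be estimated in polynomial time whenever its largest eigenvalue exceeds one. For every smaller eigenvalue, there are initiators that no method can tell apart. For generic initiators, a polynomial-time algorithm recovers all words down to the connectivity threshold, and almost all words down to the giant-component threshold. In a still larger region it yields an estimator that is asymptotically as accurate as if the words had been observed.

## 1 Introduction

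*Stochastic Kronecker graphs* are a standard generative model for large networks [11, 12]. Each node carries a word of $k$ digits. The probability of an edge is a product of $k$ entries of a small *initiator* matrix, one for each position. A few parameters thus produce heterogeneous degrees and nested communities.

Fitting the model is difficult because the words are hidden. The likelihood sums over all $n!$ assignments of words to nodes, which is known as the *node correspondence problem* [12]. Existing methods sample these assignments [10, 11], match a few subgraph counts [6], or linearize around a constant initiator [13]. To our knowledge, no estimator has been proved consistent for a general fixed initiator, even with unlimited computation, and no algorithm has been proved to recover the words.

We address both questions for symmetric initiators of any size. We (1) locate the threshold above which every initiator can be learned; (2) solve the node correspondence problem in polynomial time down to its information-theoretic limits; and (3) give an explicit condition under which hiding the words causes no asymptotic loss of statistical efficiency.

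### 1.1 Problem Description

Fix $b\ge2$. An *initiator* is a symmetric $b\times b$ matrix $\Theta$ with entries in $(0,1)$. Let $V=[b]^k$ and $n=b^k$. In the graph $G=(V,E)$, distinct words $u,v$ are joined independently with probability
$$P_{uv}=\prod_{i=1}^k\Theta_{u_iv_i}.$$
We know $b$, and we observe $G$ after its nodes have been renamed by a uniformly random bijection. Limits are taken as $k\to\infty$, and *with high probability* (w.h.p.) means with probability tending to one. Constants $c,C>0$ may depend on $\Theta$ and change between lines.

For a permutation $\sigma$ of $[b]$, put $\Theta^\sigma_{aa'}=\Theta_{\sigma(a)\sigma(a')}$. We call $\sigma$ an *automorphism* if $\Theta^\sigma=\Theta$. The initiators $\Theta$ and $\Theta^\sigma$ give the same observed law, so we measure error by
$$\operatorname{dist}(\Theta',\Theta)=\min_\sigma\|\Theta'-\Theta^\sigma\|_F .$$

**Definition 1 (Correct labeling).** A *symmetry* of $V$ permutes the positions, applies an automorphism in each position, and then applies one permutation of $[b]$ to all digits. An assignment of words to observed nodes is *correct on a set $B$* if a single symmetry maps the true word of every node of $B$ to its assigned word.

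**Problem 1 (Initiator).** When can $\Theta$ be estimated consistently from the observed graph, and how accurately?

**Problem 2 (Node correspondence).** When can all, or almost all, nodes be labeled correctly?

## 2 Preliminaries

**Four conditions on the initiator.** Let $r_a$ be the row sums of $\Theta$ and $\rho$ its largest eigenvalue. Put $s=\sum_ar_a$, $\pi_a=r_a/s$ and $m=s^k/2$. The expected number of edges is $(s^k-(\operatorname{tr}\Theta)^k)/2\sim m$. We use the conditions
$$\text{(C1)}\ \min_a r_a>1,\qquad \text{(C2)}\ \sum_a\log r_a>0,\qquad \text{(C3)}\ \sum_ar_a\log r_a>0,\qquad \text{(C4)}\ \rho>1.$$

Recovering words requires some nondegeneracy. Letters with equal rows cannot be distinguished. If $\Theta=A\otimes B$, the $A$-parts of the digits can be permuted independently of the $B$-parts.

**Assumption 1** *(Nondegeneracy).* $\Theta$ is nonsingular and *prime*, meaning that no $\Theta^\sigma$ is a Kronecker product of two square matrices of size at least two.

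This holds for almost every initiator, and for every nonsingular one when $b$ is a prime number. Theorem 1 does not need it.

**Observation 1** *(The conditions are nested).* Clearly (C1) implies (C2), and (C2) implies (C3) by Chebyshev's sum inequality. The Rayleigh quotient of $(\sqrt{r_a})_a$ and Jensen's inequality give
$$\rho\ge\sum_{a,a'}\frac{\Theta_{aa'}}{s}\sqrt{r_ar_{a'}}\ge\exp\Big(\sum_a\pi_a\log r_a\Big).$$
So (C3) implies (C4).

**Observation 2** *(The digit walk).* The Markov matrix $Q_{aa'}=\Theta_{aa'}/r_a$ is reversible with respect to $\pi$. Put
$$R(u)=\prod_ir_{u_i}=\sum_vP_{uv},\qquad \pi(u)=R(u)/s^k.$$
The *digit walk* on $V$ has transition probabilities $P_{uv}/R(u)$, so its positions move independently according to $Q$. The symmetric matrices $M_\ell(a,a')=Q^\ell_{aa'}/\pi_{a'}$ satisfy $|M_\ell(a,a')-1|\le C\lambda^\ell$ for some $\lambda\in(0,1)$. The walk goes from $u$ to $v$ in $\ell$ steps with probability $M_\ell^{\otimes k}(u,v)\,\pi(v)$.

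**Observation 3** *(Odd powers preserve structure).* Let $\Theta$ be nonsingular and $\ell$ odd. Then $M_\ell$ is nonsingular, and with $D=\operatorname{diag}(\pi)$,
$$\pi\propto M_\ell^{-1}\mathbf 1,\qquad \Theta\propto D^{1/2}\big(D^{1/2}M_\ell D^{1/2}\big)^{1/\ell}D^{1/2},$$
where the root is the unique real symmetric one. These formulas commute with permutations of $[b]$ and take Kronecker products to Kronecker products. Hence $M_\ell$ is prime under Assumption 1. Moreover, $M_\ell^\sigma\propto M_\ell$ exactly when $\sigma$ is an automorphism of $\Theta$.

## 3 Main Results: Recovery Thresholds

Theorems 1 and 3 address Problem 1, and Theorem 2 addresses Problem 2.

**Theorem 1 (Initiator recovery).**

(a) For every compact set $\mathcal K$ of initiators with $\rho>1$, there are $c>0$ and a polynomial-time estimator such that, for large $k$ and all $\Theta\in\mathcal K$,
$$\Pr\big(\operatorname{dist}(\hat\Theta,\Theta)>n^{-c}\big)\le n^{-c}.$$

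(b) For every $\rho_0\in(0,1)$ there is a continuum of initiators with $\rho=\rho_0$, at positive distance from one another, whose observed graphs are each within total variation distance $o(1)$ of the Erdős–Rényi graph $G(n,\rho_0^k/n)$.

*Remark 1.* Thus the class $\{\Theta:\rho=\rho_0\}$ admits a consistent estimator if $\rho_0>1$, by exhausting it with compact sets. It admits none if $\rho_0<1$. Part (b) does not claim that every initiator with $\rho<1$ is unlearnable.

**Theorem 2 (Label recovery).** There is a randomized algorithm, given only $b$ and the observed graph and running in time $n^{O(b)}$, with the following guarantee. Under Assumption 1, its labeling is w.h.p. correct on

(a) all nodes, if (C1) holds;

(b) all but $n^{1-c}$ nodes, if (C2) holds;

(c) the endpoints of all but $mn^{-c}$ edges, if (C3) holds.

Conversely, for any initiator and any algorithm, w.h.p. every set on which its labeling is correct

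- omits a node if (C1) fails;
- omits $\Omega(n)$ nodes if (C2) fails;
- spans $o(m)$ edges if $\sum_ar_a\log r_a<0$ and $s>1$.

**Notation for Theorem 3.** Let $\psi=(\log\Theta_{aa'})_{a\le a'}$. Let the vector $N_{uv}$ count, for each $a\le a'$, the positions $i$ with $\{u_i,v_i\}=\{a,a'\}$. Then $P_{uv}=e^{\langle\psi,N_{uv}\rangle}$. An observer who is told every word has Fisher information
$$\mathcal I=\sum_{u<v}\frac{P_{uv}}{1-P_{uv}}N_{uv}N_{uv}^\top .$$

**Theorem 3 (Efficiency).** Under Assumption 1 and (C3), a polynomial-time estimator based on the unlabeled graph satisfies, after a permutation of the alphabet,
$$\mathcal I^{1/2}(\hat\psi-\psi)\Rightarrow\mathcal N(0,\mathrm{Id}).$$
In particular, $\operatorname{dist}(\hat\Theta,\Theta)=O_{\Pr}\big((m\log n)^{-1/2}\big)$.

*Remark 2.* The estimator attains the Cramér–Rao covariance of the labeled model. Condition (C3) allows almost all nodes to be isolated, so this can happen even when almost no word is recoverable.

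### 3.1 Proof of Theorem 1

Homomorphism counts determine a matrix up to permutation [14], but a sparse graph need not contain the relevant patterns. We show that long subdivisions of these patterns occur with concentrated counts as soon as $\rho>1$.

For a multigraph $F$, with loops allowed, define
$$\hom(F,M)=\sum_{x:V(F)\to[b]}\ \prod_{ij\in E(F)}M_{x_ix_j}.$$
A loop adds two to the degree. Let $F^{(L)}$ be the simple graph obtained by replacing each edge with a path of length $L\ge3$. Then $\hom(F^{(L)},\Theta)=\hom(F,\Theta^L)$.

**Lemma 1 (Pinning).** Let $F$ have minimum degree at least two. There are $\gamma<1$ and $L_0$, depending on $F$ and $\mathcal K$, such that the following holds for $L\ge L_0$, $J=F^{(L)}$ and $\Theta\in\mathcal K$. For every nonempty $H\subseteq E(J)$ and every assignment $y$ of letters to the endpoints of $H$,
$$\sum_{x\text{ extending }y}\ \prod_{ij\in E(J)\setminus H}\Theta_{x_ix_j}\le\gamma\hom(J,\Theta).$$

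**Lemma 2 (Concentration).** Fix such a $J$, and let $X_J$ count the injective homomorphisms from $J$ to $G$. Uniformly on $\mathcal K$, with probability $1-O(n^{-c})$,
$$X_J=(1+O(n^{-c}))\hom(J,\Theta)^k .$$

Both lemmas are proved in the Appendix. The first cuts each long path and applies Hölder's inequality at the original vertices of $F$. The second is then a variance computation.

To prove part (a), let $\mathcal F$ consist of the multigraphs with at most $b$ vertices, at most $2\,b!+b$ edges, and a loop at every vertex. Fix an odd $L$ that is large enough for all $F\in\mathcal F$. Let $\theta_0>0$ be a lower bound for the entries of matrices in $\mathcal K$. Among symmetric matrices $\Theta'$ with entries on a grid of mesh $1/n$ in $[\theta_0,1]$, let $\hat\Theta$ minimize
$$\max_{F\in\mathcal F}\big|X_{F^{(L)}}^{1/k}-\hom(F,\Theta'^L)\big|.$$
This takes polynomial time. Put $M=\Theta^L$ and $\hat M=\hat\Theta^L$. On the event of Lemma 2,
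$$\max_{F\in\mathcal F}|\hom(F,\hat M)-\hom(F,M)|=O(n^{-c}).\tag{1}$$

Consider the following polynomial in a symmetric matrix $A$:
$$\Phi(A)=\prod_aA_{aa}\prod_\sigma\|A-M^\sigma\|_F^2 .$$
It is invariant under $A\mapsto A^\sigma$. Summing one of its monomials over all $\sigma$ gives a sum over injective maps from a member of $\mathcal F$ to $[b]$. By Möbius inversion over vertex partitions, that sum is a linear combination of the $\hom(F,A)$ with $F\in\mathcal F$. So $\Phi$ is also such a combination, with coefficients bounded on $\mathcal K$.

Since $\Phi(M)=0$, (1) gives $\Phi(\hat M)=O(n^{-c})$. As $\hat M_{aa}\ge\theta_0^L$, we obtain $\min_\sigma\|\hat M-M^\sigma\|_F=O(n^{-c})$, with a smaller $c$.

It remains to take $L$-th roots. Let $A,B$ be symmetric with eigenvalues $\alpha_i,\beta_j$, and let $w_{ij}\le1$ be the squared inner products of their orthonormal eigenvectors. Then
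$$\|A^t-B^t\|_F^2=\sum_{i,j}(\alpha_i^t-\beta_j^t)^2w_{ij}.$$
For odd $L$ we have $|\alpha-\beta|\le2|\alpha^L-\beta^L|^{1/L}$, so $\|A-B\|_F\le2b\|A^L-B^L\|_F^{1/L}$. Taking $A=\hat\Theta$ and $B=\Theta^\sigma$ proves (a). Part (b) is proved in the Appendix. $\square$

### 3.2 Proof of Theorem 2

Put $L=2\lceil k^{1/3}\rceil+1$, $M=M_L$ and $K=M^{\otimes k}$. Every entry of $K$ is $1+o(1)$. The algorithm estimates $K$ accurately enough to expose its product structure.

Draw $\xi,\xi'$ independently and uniformly from $[1,2]$, and set
$$\tau=\xi e^{k^{3/4}},\qquad \eta=\xi'e^{-k^{2/3}}.$$
A matrix *tests as rank one* if all its $2\times2$ minors have absolute value at most $e^{-\sqrt k}$. Two arrays *test as proportional* if the two-column matrix they form tests as rank one.

**Algorithm.**

1. Let $W$ be the set of nodes of degree at least $\tau$. For $u,v\in W$, compute (approximately, as described in the Appendix)
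$$\hat K(u,v)=2|E|\sum_{u=v_0,\dots,v_L=v}\ \prod_{t=0}^L\frac1{\deg v_t}.$$
The sum runs over paths in $G[W]$ with distinct vertices, except that $v_0=v_L$ is allowed.
2. Let $U$ be the set of $u\in W$ with $\sum_{v\in W}\hat K(u,v)\deg(v)/(2|E|)\ge1-\eta$.
3. For each $S\subseteq U$ of size $b$, write $v\sim_Sv'$ if $\hat K(S,v)$ and $\hat K(S,v')$ test as proportional. Accept $S$ if both of the following hold.
   - (i) $U$ has no $b+1$ nodes that are pairwise unrelated under $\sim_S$.
   - (ii) There is no identification of $S$ with $[b_1]\times[b_2]$, where $b_1,b_2\ge2$, for which the matrix with entries $\hat K((a,d),(a',d'))$, rows $(a,a')$ and columns $(d,d')$ tests as rank one.
4. Keep one accepted set for each distinct relation $\sim_S$ on $U$. Order the first set uniformly at random. Order each other set uniformly among the orderings for which $\hat K(S,S)$ tests as proportional to the matrix of the first. The $j$-th digit of $v\in U$ is the rank, within the $j$-th set $S$, of the member related to $v$ by $\sim_S$.

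If a step is undefined, the algorithm outputs nothing.

The *type* of a word is the empirical distribution of its digits. A word is *$\delta$-deep* if its type $\nu$ satisfies $\langle\nu Q^t,\log r\rangle\ge\delta$ for all $t\ge0$. A *line* is a set of $b$ words that agree outside one position.

**Lemma 3 (Kernel estimation).** Assume (C3). There is a set $U_0\subseteq V$, determined by $\Theta,\xi,\xi'$, such that w.h.p. $U=U_0$ and
$$\max_{u,v\in U}|\hat K(u,v)-K(u,v)|=O(e^{-k^{2/3}}).$$
The set $U_0$ is invariant under permutations of positions and under automorphisms in each position. For every fixed $\delta>0$ and large $k$, it contains all $\delta$-deep words.

**Lemma 4 (Product sets).** Let $A_1,A_2$ be nonsingular matrices with positive entries, and let $S$ be a set of row indices of $A_1\otimes A_2$. If the columns restricted to $S$ fall into at most $|S|$ proportionality classes, then $S$ is a Cartesian product $S_1\times S_2$.

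**Lemma 5 (Decoding).** Under Assumption 1 and (C3), w.h.p. the accepted sets are exactly the lines contained in $U$, and the labeling is correct on $U$.

These lemmas are proved in the Appendix. For the positive statements it remains to identify deep words.

Under (C1), every word is $\delta$-deep with $\delta=\log\min_ar_a$. This gives (a).

Under (C2), let $\nu$ be uniform on $[b]$. Data processing gives $\mathrm{KL}(\nu Q^t\|\pi)\le\mathrm{KL}(\nu\|\pi)$. Since $\nu$ has maximal entropy, this implies $\langle\nu Q^t,\log\pi\rangle\ge\langle\nu,\log\pi\rangle$. Adding $\log s$ gives
$$\langle\nu Q^t,\log r\rangle\ge\langle\nu,\log r\rangle>0\qquad\text{for all }t.$$
So, for some $\delta>0$, all words with type in a fixed neighborhood of $\nu$ are $\delta$-deep. Hoeffding's inequality gives (b).

Under (C3), the identity $\pi Q^t=\pi$ shows the same for a neighborhood of $\pi$. Hence
$$\sum_{u\notin U_0}R(u)=s^k\pi(V\setminus U_0)\le s^ke^{-ck}.\tag{2}$$
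The left side bounds the expected number of edges with an endpoint outside $U_0$. Markov's inequality gives (c). The converses are proved in the Appendix. $\square$

## 4 Evaluation on Example Initiators

The table evaluates the four conditions for $2\times2$ initiators and shows that every regime occurs. The values come from the formulas, not from simulation. Each of the first three rows also has the positive guarantees listed below it.

| $(\Theta_{11},\Theta_{12},\Theta_{22})$ | $\min r_a$ | $\sum\log r_a$ | $\sum r_a\log r_a$ | $\rho$ | Conclusion |
|---|---|---|---|---|---|
| (0.9, 0.7, 0.4) | 1.10 | 0.57 | 0.86 | 1.39 | all words recovered |
| (0.9, 0.6, 0.2) | 0.80 | 0.18 | 0.43 | 1.24 | almost all words recovered |
| (0.9, 0.5, 0.1) | 0.60 | −0.17 | 0.16 | 1.14 | efficient estimation |
| (0.9, 0.35, 0.1) | 0.45 | −0.58 | −0.08 | 1.03 | consistent estimation |
| (0.44, 0.36, 0.44) | 0.80 | −0.45 | −0.36 | 0.80 | indistinguishable from Erdős–Rényi |

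## 5 Related Work

KronFit [11, 12] and KronEM [10] treat node correspondence by Markov chain Monte Carlo. Gleich and Owen [6] match edge, star and triangle counts for $2\times2$ initiators. For that size, Kang et al. [8] prove concentration results for counts of subgraphs such as stars and cycles.

The closest inference results are those of Liao et al. [13] and Choi et al. [4]. The former give a signal-plus-noise decomposition and an approximate method for initiators that approach a constant matrix. The latter prove that an exactly known Kronecker step graphon determines its base parameters, and note that this does not imply stability from finite graph samples. Our results hold for fixed initiators and one sampled graph.

Conditions (C1) and (C2) are the connectivity and giant-component thresholds of Mahdian and Xu [15] and Radcliffe and Young [17]. Following types along the chain $Q$, as we do for deep words, is an idea from [17]. Ding et al. [5] find recovery thresholds for a different hidden structure, a nearest-neighbor ring.

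Estimation from subgraph counts was developed for network models by Bickel, Chen and Levina [3]. Self-avoiding paths were used for community detection by Massoulié [16], and Hopkins and Steurer [7] evaluated such statistics by color coding [2]. Our main new ingredients are Lemmas 1 and 4.

## 6 Discussion and Conclusion

One unlabeled Kronecker graph determines its initiator whenever $\rho>1$. For nondegenerate initiators, exact and almost exact node correspondence have no gap between what is statistically possible and what is possible in polynomial time.

The guarantees are asymptotic, and the algorithms are not designed for practical speed. We leave open the boundary $\rho=1$, a pointwise description of the learnable initiators below it, and the optimal rate when (C4) holds but (C3) fails. Directed initiators and initiators with zero entries are not covered.

## 7 Appendix

### 7.1 Remaining Proofs for Theorem 1

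**Proof of Lemma 1.** Let $T=\Theta/\rho$, with positive unit Perron vector $f$. Then $\|T\|_{\rm op}=1$, and $T^\ell_{aa'}/(f_af_{a'})\to1$ uniformly on $\mathcal K$. If $d_i$ are the degrees of $F$, then as $L\to\infty$,
$$\hom(J,T)\to\Pi:=\prod_{i\in V(F)}\|f\|_{d_i}^{d_i},$$
and $\Pi$ is bounded away from zero. Let $Z$ be the sum in the lemma with $T$ in place of $\Theta$. We must bound $\rho^{-|H|}Z/\hom(J,T)$. Call the endpoints of $H$ *pinned*, and the vertices of $F$ *branch vertices*.

Once the branch letters are fixed, each path contributes a product of entries of powers of $T$, all at most one. So $Z\le b^{|V(F)|}$. Hence there is $h_0$, independent of $L$, such that the ratio is at most $1/2$ whenever $|H|\ge h_0$ and $L$ is large.

Now let $1\le|H|<h_0$. The pinned vertices divide each path into at most $2h_0$ segments. Choose a longest one, of length $\ell\ge L/(2h_0)\ge2$. It contains no edge of $H$, and summing over its interior gives $T^\ell_{aa'}=(1+o(1))f_af_{a'}$. Replacing this by $f_af_{a'}$ cuts the path into two arms, possibly of length zero.

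The sum then factors over branch vertices. A branch vertex of degree $d$ contributes at most $\sum_a\prod_{j=1}^dw_j(a)$, where $w_j$ is the weight of its $j$-th arm.

An arm of length zero has $w_j=f$. Any other arm ends at a pinned vertex, so $w_j\le\|f\|_\infty\,g$, where $g$ is a column of a power of $T$. The one exception is an arm whose first edge lies in $H$. Then the branch vertex is pinned, and we may take $g$ to be the indicator of its letter. In both cases $\|g\|_d\le\|g\|_2\le1$, because $d\ge2$.

Thus $\|w_j\|_d\le\|f\|_d$ for every arm. Hölder's inequality gives $Z\le(1+o(1))\Pi$. The ratio is therefore at most $(1+o(1))/\rho$, which is bounded away from one on $\mathcal K$. $\square$

**Proof of Lemma 2.** Put $h=\hom(J,\Theta)$. The sum of $\prod_{ij\in E(J)}P_{\phi(i)\phi(j)}$ over all maps $\phi:V(J)\to V$ factors over positions and equals $h^k$. The maps that identify two given vertices contribute $h'^k$, where $h'/h$ is bounded away from one because all entries of $\Theta$ are positive. So $\mathbb EX_J=(1-O(n^{-c}))h^k$.

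Only pairs of copies $\phi,\phi'$ that share an edge contribute to the variance. Fix $\phi$. Let $H$ be the set of edges that $\phi'$ maps onto edges of the first copy. There are $O(1)$ choices for $H$ and for $\phi'$ on the endpoints of $H$. The sum over the rest of $\phi'$ factors over positions and is at most $(\gamma h)^k$ by Lemma 1. Hence
$$\operatorname{Var}X_J=O\big((\gamma h)^k\big)\,\mathbb EX_J=O(\gamma^k)(\mathbb EX_J)^2 .$$
Chebyshev's inequality completes the proof. $\square$

**Proof of Theorem 1(b).** Let $g=(1,-1,0,\dots,0)^\top$ and
$$\Theta_\varepsilon=\frac{\rho_0}{b}(\mathbf 1\mathbf 1^\top+\varepsilon gg^\top),\qquad 0<\varepsilon<1,\quad \rho_0(1+\varepsilon)^2<1 .$$
These initiators have largest eigenvalue $\rho_0$ and distinct traces. With $p=\rho_0^k/n$ and $g_S(u)=\prod_{i\in S}g_{u_i}$, we have
$$P_{uv}=p(1+\Delta_{uv}),\qquad \Delta_{uv}=\sum_{\emptyset\ne S\subseteq[k]}\varepsilon^{|S|}g_S(u)g_S(v).$$

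Let $\omega$ be a uniform permutation of $V$. The $\chi^2$-divergence of the observed law from $G(n,p)$ satisfies
$$1+\chi^2=\mathbb E\prod_{u<v}\Big(1+\frac{p\,\Delta_{uv}\Delta_{\omega(u)\omega(v)}}{1-p}\Big)\le\mathbb E\exp\Big(p\sum_{S,S'\neq\emptyset}\varepsilon^{|S|+|S'|}Y_{SS'}^2\Big),$$
where $Y_{SS'}=\sum_ug_S(u)g_{S'}(\omega(u))$. Here we used $1+x\le e^x$, $\Delta_{uu}\ge0$ and $p\le1/2$.

Put $\zeta=(\rho_0(1+\varepsilon)^2)^k$, which tends to zero. By Jensen's inequality, the right side is at most $\max_{S,S'}\mathbb E\exp(\zeta Y_{SS'}^2/n)$. Each $Y=Y_{SS'}$ has mean zero and changes by at most $4$ under a transposition. Exposing $\omega$ one value at a time, Azuma's bound gives $\mathbb Ee^{tY}\le e^{8nt^2}$. With an independent standard Gaussian $z$,
$$\mathbb Ee^{\zeta Y^2/n}=\mathbb Ee^{z\sqrt{2\zeta/n}\,Y}\le\mathbb Ee^{16\zeta z^2}=(1-32\zeta)^{-1/2}\to1 .$$
So $\chi^2\to0$, and the total variation distance tends to zero. $\square$

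### 7.2 Remaining Proofs for Theorem 2

We use the Kim–Vu inequality [9], in the form given in [1, §7.8]. Let $Y$ be a multilinear polynomial of degree at most $L$, with nonnegative coefficients, in $N$ independent Bernoulli variables. Let $\mathcal E'$ be the largest value of $\mathbb E\,\partial_AY$ over nonempty sets $A$ of variables, and let $\mathcal E=\max(\mathbb EY,\mathcal E')$. For $t>1$,
$$\Pr\Big(|Y-\mathbb EY|>8^L\sqrt{L!}\;t^L\sqrt{\mathcal E\mathcal E'}\Big)\le2e^2e^{-t}N^{L-1}.\tag{3}$$

**Proof of Lemma 3.** Call a quantity *negligible* if it is $O(\exp(-ck^{3/4}))$.

*Degrees.* By Bernstein's inequality and a union bound, w.h.p. every node satisfies
$$|\deg v-R(v)|\le\tau^{-1/3}\max(R(v),\tau).$$
The value $R(v)$ depends only on the type of $v$, and there are at most $(k+1)^b$ types. So w.h.p. over $\xi$, no value lies within $2\tau^{2/3}$ of $\tau$. Then $W$ equals $W_0=\{v:R(v)\ge\tau\}$, and degrees on $W_0$ equal $R$ up to negligible relative error. Since $s\ge\rho>1$, w.h.p. $2|E|$ equals $s^k$ up to negligible relative error.

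It therefore suffices to study the polynomial $Y(u,v)$ obtained from $\hat K(u,v)$ by replacing $W$, $\deg$ and $2|E|$ with $W_0$, $R$ and $s^k$.

*Computation.* Color the nodes independently and uniformly with $1,\dots,L-1$. Retain the paths whose $t$-th interior vertex has color $t$ and differs from $u$ and $v$. Their total weight is a matrix product. Multiplied by $(L-1)^{L-1}$, it is an unbiased estimate of $\hat K(u,v)$ lying in $[0,n^{o(1)}\hat K(u,v)]$. By Hoeffding's inequality, the average of $n$ repetitions has relative error at most $n^{-1/3}$ for all pairs, w.h.p.

*Mean.* Let $K_{W_0}(u,v)\pi(v)$ be the probability that the digit walk from $u$ stays in $W_0$ for $L$ steps and ends at $v$. This differs from the quantity defining $\mathbb EY(u,v)\pi(v)$ only by allowing repeated vertices.

Conditioned on both endpoints, the positions of the walk remain independent. Since $Q$ is positive, a digit at an interior time takes any given value with probability at most $1-c$, even given all other times. So a forbidden repetition has probability at most $L^2(1-c)^k$. Thus $\mathbb EY-K_{W_0}$ is negligible, and $\mathbb EY\le K\le2$.

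*Derivatives.* Let $A$ be a set of $j\ge1$ pairs inside $W_0$. There are at most $(2L)^j$ ways to place and orient them along a path. The other steps form $j+1$ runs, possibly empty, with fixed endpoints. The longest has length $\ell\ge(L-j)/(j+1)$. For an upper bound, drop all restrictions on the free vertices.

Assign to the longest run the factor $s^k$ and the factors $1/R$ of all its vertices. Its sum is an entry of $M_\ell^{\otimes k}$. Assign the factor $1/R$ of every other vertex to the step leading from it toward that run. Each other run then sums to a transition probability of the digit walk, and each pair of $A$ contributes at most $1/\tau$. Therefore
$$\mathbb E\,\partial_AY\le(2L/\tau)^j\big(1+C\lambda^{(L-j)/(j+1)}\big)^k .$$

If $j\ge C'k^{1/4}$ for a large constant $C'$, this is at most $\tau^{-1/2}$, because the last factor is at most $(1+C)^k$. Otherwise $(L-j)/(j+1)\ge ck^{1/12}$. The last factor is then at most $2$, and the same bound holds.

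Apply (3) with $t=k^2$, $N\le n^2$, $\mathcal E'\le\tau^{-1/2}$ and $\mathcal E\le2$. The deviation is $\exp(O(L\log k))\tau^{-1/4}$, which is negligible. The failure probability is $\exp(-k^2+O(k^{4/3}))$. So w.h.p. $\hat K-K_{W_0}$ is negligible on all of $W_0\times W_0$.

*The set $U$.* Let $q(u)$ be the probability that the digit walk from $u$ visits $V\setminus W_0$ by time $L$. The sum in Step 2 equals $1-q(u)$ up to a negligible error. The function $q$ takes at most $(k+1)^b$ values, and $\eta$ is uniform on an interval of length $e^{-k^{2/3}}$. So w.h.p. $U$ equals $U_0=\{u:q(u)\le\eta\}$. This set has the stated invariance because $R$ and the digit walk do.

Splitting a walk at its middle and using reversibility gives
$$0\le K(u,v)-K_{W_0}(u,v)\le2q(u)+2q(v),$$
since the entries of $M_\ell^{\otimes k}$ are at most $2$ for $\ell\ge\lfloor L/2\rfloor$. This proves the error bound on $U_0$.

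Finally, start the digit walk at a $\delta$-deep word $u$. At every time, $\log R$ is a sum of $k$ independent bounded variables with total mean at least $\delta k$. Hoeffding's inequality gives $q(u)\le(L+1)e^{-ck}\le\eta$. $\square$

**Proof of Lemma 4.** The restricted matrix has rank $|S|$. So there are exactly $|S|$ classes, and representatives of them form a basis of $\mathbb R^S$.

Work in the multiplicative group of positive functions on $S$ modulo scalars, which is torsion-free. For $j=1,2$, let $S_j$ be the $j$-th projection of $S$. Let $\mathcal Y_j$ be the set of classes of the functions $x\mapsto A_j(x_j,y)$, as $y$ varies. The column classes form the product set $\mathcal Y_1\mathcal Y_2$. By nonsingularity, $\mathcal Y_j$ spans the algebra $\mathcal A_j$ of all functions of $x_j$. In particular, $|\mathcal Y_j|\ge|S_j|$.

We claim that the translates $\mathcal Y_1g$, for $g\in\mathcal Y_2$, are disjoint. Suppose $\mathcal Y_1g$ meets $\mathcal Y_1g'$. Then $g/g'$ is a positive element of $\mathcal A_1$, so $\mathcal A_1g=\mathcal A_1g'$. The two translates are subsets of one basis and have the same span, so they are equal. Multiplying all their elements gives $(g/g')^{|\mathcal Y_1|}=1$, and hence $g=g'$.

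Consequently $|S|=|\mathcal Y_1||\mathcal Y_2|\ge|S_1||S_2|$. Since $S\subseteq S_1\times S_2$, equality holds. $\square$

**Proof of Lemma 5.** Work on the event of Lemma 3. We first record two facts.

*The set $U$ contains small subcubes.* Take a word whose type is within $O(1/k)$ of $\pi$. By (C3), it remains $\delta$-deep after any $b^2$ digits are changed, for a fixed $\delta>0$. So for every set $I$ of at most $b^2$ positions, $U$ contains a full subcube with free positions $I$.

*Bounded tests are exact.* Consider a difference of two products of boundedly many entries of $M$. There are finitely many such expressions. The matrix $Q$ is diagonalizable with real nonzero eigenvalues, so for odd $L$ each expression has the form $\sum_jc_j\mu_j^L$ with distinct $\mu_j>0$. For large $L$ it is therefore zero or at least $e^{-CL}$ in absolute value.

Every minor of $K$ used below is such an expression times a factor $1+o(1)$ from the remaining positions. Since
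$$e^{-k^{2/3}}\ll e^{-\sqrt k}\ll e^{-CL},$$
testing it with $\hat K$ decides correctly whether it vanishes.

*Sets with distant members are rejected.* Suppose $x,y\in S$ differ in at least $b$ positions, and take a subcube in $U$ on $b$ of these positions. The ratio $K(x,v)/K(y,v)$ is a product over positions. Each of these $b$ factors is nonconstant, because $M$ is nonsingular. Moving them one at a time from their minimum to their maximum gives $b+1$ distinct ratios. So $S$ fails (i).

*Among the other sets, exactly the lines are accepted.* Let $I$ be the set of positions in which $S$ varies, so $|I|\le b^2$. The column $K(S,v)$ is proportional to a restricted column of $M^{\otimes I}$, and every such column occurs for some $v\in U$.

If $S$ passes (i) and $|I|\ge2$, apply Lemma 4 to one position of $I$ against the others. It gives $S=S_1\times S_2$ with both factors of size at least two. Then $K(S,S)$ is a Kronecker product, so $S$ fails (ii).

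If $|I|=1$, then $S$ is a line. It has $b$ column classes, so it passes (i). Also $K(S,S)\propto M$, which is prime by Observation 3, so it passes (ii).

*Reading the digits.* For a line $S$ in position $i$, we have $v\sim_Sv'$ exactly when $v_i=v_i'$. The subcubes show that every position has a line in $U$, and that different positions give different relations. So Step 4 keeps one line for each position. By Observation 3, the permitted orderings differ from the first by exactly the automorphisms of $\Theta$. The assigned words are thus the image of the true words under one symmetry. $\square$

**Proof of the converses in Theorem 2.** Condition on the observed graph and on the words of its nonisolated nodes. The remaining words are assigned to the isolated nodes uniformly at random. For a fixed symmetry, the probability that at least $t$ isolated nodes are labeled correctly is at most $1/t!$. There are at most $k!(b!)^k$ symmetries. Taking $t=\lceil k^{3/2}\rceil$, w.h.p. every set on which the labeling is correct contains fewer than $t$ isolated nodes. The same argument applies to isolated edges.

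A word with $R(u)\le C$ is isolated with probability at least $c$. For two words, the joint probability of isolation is the product of the marginals times $(1-P_{uv})^{-1}=1+o(1)$. By Chebyshev's inequality, any growing set of such words w.h.p. contains a constant fraction of isolated nodes.

If $r_a\le1$, apply this to the words with exactly two digits different from $a$, of which there are at least $\binom k2$. If $\sum_a\log r_a\le0$, apply it to $\{u:R(u)\le1\}$. This set has size $\Omega(n)$, by the central limit theorem or trivially when the $r_a$ are equal.

Finally, the expected number of nonisolated edges is at most $s^k\sum_u\pi(u)\min(1,R(u))$. If $\sum_ar_a\log r_a<0$, this is $o(m)$ by the law of large numbers. If also $s>1$, then $t=o(m)$, which gives the last claim. $\square$

### 7.3 Proof of Theorem 3

Run the labeling algorithm and condition on $\xi,\xi'$. When the algorithm succeeds, the letter permutations chosen in Step 4, indexed by true position, have a law that does not depend on $G$. Automorphisms in each position preserve both $U_0$ and the law of $G$. The vectors $N_{uv}$ do not depend on the order of positions. So, after one permutation of the alphabet and outside an event of probability $o(1)$, we may analyze the estimator as though the labeled graph $G[U_0]$ were observed.

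Let $\mathbf S=\sum_{uv\in E(G[U_0])}N_{uv}$. Let $\hat\psi$ maximize the concave function
$$\Lambda(\psi')=\langle\psi',\mathbf S\rangle-\sum_{\{u,v\}\subseteq U_0}e^{\langle\psi',N_{uv}\rangle},$$
where the sum is over pairs of distinct words.

Under the probability weights $P_{uv}/s^k$ on ordered pairs, $N_{uv}$ is multinomial with $k$ trials and a fixed positive probability vector $w$. Hence
$$\tfrac12\sum_{u,v}P_{uv}N_{uv}N_{uv}^\top=m\big(k\operatorname{diag}(w)+k(k-1)ww^\top\big)\succeq cmk\,\mathrm{Id}.$$

Each of $\mathcal I$, $-\nabla^2\Lambda(\psi)$ and $\operatorname{Cov}(\mathbf S)$ differs from this matrix by $O(mk^2e^{-ck})$ in norm. This follows from (2), from $\operatorname{tr}\Theta<s$, and from $\max P_{uv}\le e^{-ck}$. So the three matrices agree up to factors $1+o(1)$ in the semidefinite order, and
$$\max_{u,v}\|\mathcal I^{-1/2}N_{uv}\|=O(\sqrt{k/m})\to0 .$$

By Lindeberg's theorem, $Z=\mathcal I^{-1/2}(\mathbf S-\mathbb E\mathbf S)$ converges in law to $\mathcal N(0,\mathrm{Id})$. Taylor expansion gives, uniformly for bounded $z$,
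$$\Lambda(\psi+\mathcal I^{-1/2}z)-\Lambda(\psi)=\langle z,Z\rangle-\tfrac12\|z\|^2+o(1).$$
By concavity, every $\hat\psi$ whose value is within $o(1)$ of the maximum satisfies $\mathcal I^{1/2}(\hat\psi-\psi)=Z+o_{\Pr}(1)$.

Since $\|\mathcal I\|=O(n^2k^2)$, searching over initiators on a grid of mesh $n^{-2}$ finds such a point w.h.p., in polynomial time. The stated rate follows from $\mathcal I\succeq cmk\,\mathrm{Id}$. $\square$
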